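# Composition of Linear and Vanishing-Error Broadcast Rates in Multi-Sender Unicast Index Coding with Fully-Participated Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two-sender unicast index coding with fully-participated interactions, the optimal broadcast rate is given by a formula in the rates of three single-sender sub-problems. The formula depends only on the interaction digraph, and it is the same for linear and nonlinear codes. This paper asks how much of this remains true for $s$ senders. We prove that, for every $s$, the interaction digraph and the sub-problem rates determine the optimal rate under full participation. This holds for linear codes over any finite field and at any message length, and for arbitrary codes with vanishing error probability. The saving over coding the sub-problems separately is given by an explicit linear program up to a factor $O(s^2\log s)$. This estimate also holds for the asymptotic zero-error rate, and it identifies all interaction digraphs that give no saving. For each finite field, the linear and nonlinear formulas agree on all interaction digraphs if and only if $s\le2$. The largest ratio between their savings lies between $\Omega(s^{1/15})$ and $O(s^2\log s)$.

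## I. Introduction

In the index coding problem [1], a sender broadcasts to receivers that already know some of the messages. When the messages are spread over several senders, each sender can encode only those it holds. Ong et al. [2] initiated the study of this setting. Thapa et al. [3] gave graph-based schemes for the two-sender unicast problem, in which each message is demanded by exactly one receiver. Liu et al. [4] bounded the capacity region for any number of senders under vanishing error probability.

Thapa et al. [5] grouped the messages by the set of senders holding them. Each group defines a single-sender sub-problem, and an *interaction digraph* records which groups have side-information about which others. Arunachala, Aggarwal, and Rajan [6] found the optimal linear rate for all 64 two-sender interaction digraphs when the interactions are *fully-participated*. In each case it is a maximum of sums of sub-problem rates. The same expressions hold for the asymptotic nonlinear rate [5], [7]. For more senders, [6, Theorems 7 and 8] give sufficient conditions for the linear rate to equal the sum of the sub-problem rates. That paper also points out the obstacle to a case analysis: three senders already give $2^{42}$ interaction digraphs.

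A more basic question comes before any case analysis. *For more than two senders, is there a formula in the sub-problem rates at all, and is it still the same for linear and nonlinear codes?* The rate could depend on finer properties of the sub-problems, since different senders may encode a shared group in different ways.

The closest result is due to Arbabjolfaei and Kim [8], who proved a composition theorem for generalized lexicographic products with a single sender. Its achievability part is the concatenation of Blasiak et al. [9], which we also use. Kim and No [10] showed that a scalar linear multi-sender code improves on uncoded transmission exactly when there is a *message-connected 0-cycle*. We apply their notion to the interaction digraph. For one sender, Chaudhry et al. [11] approximated the number of saved transmissions by cycle packing, using the theorem of Seymour [12], [13].

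Our separations use the Fano and non-Fano configurations. Dougherty et al. [14], [15] used these in network coding, and they appear in single-sender index coding in [9], [16]. Combining two fields is an idea from [14], [17], and amplifying a gap by products is an idea from [9].

The key results are as follows. All concern fully-participated interactions unless stated otherwise.

- For any number of senders, the optimal linear rate and the optimal vanishing-error rate are functions of the interaction digraph and the corresponding sub-problem rates (Theorems 1 and 2).
- A packing linear program determines the saving within a factor $O(s^2\log s)$, although there may be $2^s-1$ sub-problems. It is exact for two senders and for certain chains of any length (Theorem 3).
- The interaction digraphs for which the rate is the sum of the sub-problem rates are characterized. For these digraphs, the sum formula also holds under partial participation (Corollary 2).
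- For each finite field, three is the least number of senders for which the linear and nonlinear formulas differ. The largest ratio between their savings is $s^{\Theta(1)}$ (Theorems 4 and 5, Corollary 3).

For nonlinear *zero-error* codes we prove the asymptotic bounds, the characterization, and the separations. We do not prove an exact composition theorem for such codes in general.

Section II gives the definitions. Section III proves the composition theorems and the bounds. Section IV compares the two formulas, and Section V concludes.

## II. Problem Formulation and Definitions

Let $[n]=\{1,\dots,n\}$. Logarithms are to base 2, and $\mathbb F$ denotes a finite field. There are $m$ messages $\mathbf x_1,\dots,\mathbf x_m$ and $s$ senders, and every message is held by some sender. Receiver $i$ demands $\mathbf x_i$. The side-information digraph $\mathcal D$ has an edge $(i,j)$, $i\ne j$, when receiver $i$ knows $\mathbf x_j$. Each sender broadcasts a fixed-length function of its own messages. The *codeword* $C$ consists of all these transmissions, and its length is their total length.

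For non-empty $S\subseteq[s]$, let $\mathcal P_S$ be the set of messages held by exactly the senders in $S$, and let $\mathcal P=(\mathcal P_S)_S$. Any $\mathcal P_S$ may be empty. Let $\mathbf x^S$ be the concatenation of the messages in $\mathcal P_S$, and let $\mathcal D_S$ be the sub-digraph they induce. We abbreviate sets of senders, writing $12$ for $\{1,2\}$.

The *interaction digraph* $\mathcal H$ has vertex set $V=\{S:\mathcal P_S\neq\emptyset\}$. For $S\ne S'$, it has the edge $(S,S')$ if $\mathcal D$ has an edge from $\mathcal D_S$ to $\mathcal D_{S'}$. Let $N(S)$ be the set of out-neighbours of $S$. The interactions are *fully-participated* if every receiver in $\mathcal D_S$ knows all of $\mathbf x^{S'}$ whenever $S'\in N(S)$.

**Definition 1 (Zero-error and linear rates).** Let $t\beta_t(\mathcal D,\mathcal P)$ be the least length of a zero-error code for $t$-bit messages. Let $t\beta_t^{\mathbb F}(\mathcal D,\mathcal P)$ be the least length, in field symbols, of a zero-error $\mathbb F$-linear code for messages in $\mathbb F^t$. The limits of $\beta_t$ and $\beta_t^{\mathbb F}$ as $t\to\infty$ are $\beta$ and $\beta^{\mathbb F}$. By subadditivity, they exist and equal the infima. For single-sender problems we omit $\mathcal P$.

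The linear rates of [6] are those with $\mathbb F=\mathbb F_2$.

**Definition 2 (Vanishing-error rate).** The region $\mathcal R(\mathcal D,\mathcal P)$ consists of the tuples $(R_1,\dots,R_s)$ for which there is a sequence of codes for $t$-bit messages, with $t\to\infty$, such that:

- sender $j$ sends at most $(R_j+o(1))t$ bits;
- for independent uniform messages, the probability that some receiver errs tends to zero.

The infimum of $\sum_jR_j$ over this region is $\beta^{\epsilon}(\mathcal D,\mathcal P)$.

**Definition 3 (Reduced problem).** The *reduced problem* of $\mathcal H$ has one message $W_S$ for each $S\in V$, held by the senders in $S$. Its receiver knows $W_{S'}$ for all $S'\in N(S)$. Let $w\in\mathbb R_{>0}^V$.

(i) Define $\mathcal R(\mathcal H,w)$ as in Definition 2, with $W_S$ uniform on a set of size $2^{(w_S+o(1))t}$. Let $f(\mathcal H,w)$ be the infimum of $\sum_jR_j$ over this region.

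(ii) For a vector $r$ of positive integers, let $L^{\mathbb F}(\mathcal H,r)$ be the least length of a linear code when $W_S\in\mathbb F^{r_S}$. Put
$$f^{\mathbb F}(\mathcal H,w)=\lim_{t\to\infty}\frac1tL^{\mathbb F}(\mathcal H,\lceil tw\rceil).$$

The function $L^{\mathbb F}$ is subadditive in $r$, and raising one coordinate of $r$ by one raises it by zero or one. Hence the limit exists. Converting field symbols to bits gives $f\le f^{\mathbb F}$ and $\beta^\epsilon\le\beta\le\beta^{\mathbb F}$. We call $f^{\mathbb F}$ and $f$ the *linear* and *nonlinear formulas*. We write $w(A)=\sum_{S\in A}w_S$, and $\mathbf 1$ denotes the all-ones vector.

**Definition 4 (Codable sets).** A non-empty set $U\subseteq V$ is *connected* if the undirected graph on $U$ that joins $S$ and $S'$ when $S\cap S'\ne\emptyset$ is connected. It is *sink-free* if each of its vertices has an out-neighbour in $U$. It is *codable* if it is both connected and sink-free.

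Let $\tau(\mathcal H,w)$ be the least weight $w(T)$ of a set $T\subseteq V$ that meets every codable set. With $U$ ranging over codable sets, let
$$\nu(\mathcal H,w)=\max\Big\{\sum_U\mu_U:\ \mu\ge0,\ \sum_{U\ni S}\mu_U\le w_S\text{ for all }S\in V\Big\}.$$

Codable sets are the message-connected 0-cycles [10] of the reduced problem.

**Example 1.** Let $s=3$ and $V=\{1,2,3,12\}$. Join $1$, $2$, and $3$ pairwise in both directions, and join $12$ and $3$ in both directions. Every connected set other than $\{3\}$ lies in $\{1,12,2\}$. Within this set, $12$ has no out-neighbour, and $1$ and $2$ share no sender. So there is no codable set, although $\mathcal H$ is strongly connected.

## III. Main Results

Table I summarizes the results of this section.

| Rate | Value under full participation | Parameters |
|---|---|---|
| $\beta_t^{\mathbb F}(\mathcal D,\mathcal P)$ | $L^{\mathbb F}(\mathcal H,r)/t$ | $r_S=t\beta_t^{\mathbb F}(\mathcal D_S)$ |
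| $\beta^{\mathbb F}(\mathcal D,\mathcal P)$ | $f^{\mathbb F}(\mathcal H,w)$ | $w_S=\beta^{\mathbb F}(\mathcal D_S)$ |
| $\beta^{\epsilon}(\mathcal D,\mathcal P)$ | $f(\mathcal H,w)$ | $w_S=\beta(\mathcal D_S)$ |
| $\beta(\mathcal D,\mathcal P)$ | between $w(V)-\tau$ and $w(V)-\nu$ | $w_S=\beta(\mathcal D_S)$ |

*Table I. Results for any number of senders.*

### A. Linear codes

**Theorem 1.** For any $s$-sender problem with fully-participated interactions, any $\mathbb F$, and any $t\ge1$,

(i) $t\beta_t^{\mathbb F}(\mathcal D,\mathcal P)=L^{\mathbb F}(\mathcal H,r)$, where $r_S=t\beta_t^{\mathbb F}(\mathcal D_S)$;

(ii) $\beta^{\mathbb F}(\mathcal D,\mathcal P)=f^{\mathbb F}(\mathcal H,w)$, where $w_S=\beta^{\mathbb F}(\mathcal D_S)$.

Without full participation, both statements hold with $\ge$.

*Proof.* For the upper bound, let $W_S$ be the output of an optimal linear code for $\mathcal D_S$, and apply an optimal linear code for the reduced problem. By full participation, a receiver in $\mathcal D_S$ can compute $W_{S'}$ for all $S'\in N(S)$. It therefore recovers $W_S$, and then its own message.

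For the lower bound, take any linear code for $(\mathcal D,\mathcal P)$. Its decoders can be taken to be linear. Stacking those of the receivers in $\mathcal D_S$ gives an identity
$$\mathbf x^S=E_SC+B_S\mathbf x^S+\sum_{S'\in N(S)}B_{S,S'}\mathbf x^{S'},$$
where the non-zero $t\times t$ blocks of $B_S$ occur only at edges of $\mathcal D_S$. Put $A_S=I-B_S$. The map $\mathbf x^S\mapsto A_S\mathbf x^S$ is an index code for $\mathcal D_S$, so $\operatorname{rank}A_S\ge r_S$. Choose matrices $J_S,J'_S$ such that $J'_SA_SJ_S$ is the identity of order $r_S$.

In the reduced problem, let the senders set $\mathbf x^S=J_SW_S$ and run the given code. By the displayed identity, receiver $S$ can compute $A_SJ_SW_S$. Applying $J'_S$ gives $W_S$. This proves (i).

Since $r_S=tw_S+o(t)$, we have $L^{\mathbb F}(\mathcal H,r)=L^{\mathbb F}(\mathcal H,\lceil tw\rceil)+o(t)$. This gives (ii). ∎

### B. Arbitrary codes with vanishing error

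Let $\mathcal G$ be a side-information digraph with $n$ vertices. Two tuples of $t$-bit messages are *confusable* if they agree on the side-information of some receiver and differ on its demand. Let $\alpha_t(\mathcal G)$ be the largest size of a set with no confusable pair. We need the following standard fact (see [18]).

**Lemma 1.** $\log\big(2^{tn}/\alpha_t(\mathcal G)\big)=t\beta(\mathcal G)+o(t)$.

*Proof.* Tuples with the same codeword are not confusable, so at least $2^{tn}/\alpha_t$ codewords are needed. Conversely, translation preserves confusability. Take $\lceil tn2^{tn}/\alpha_t\rceil$ random translates of a largest set with no confusable pair. The expected number of uncovered tuples is at most $2^{tn}e^{-tn}<1$. So some such family covers all tuples, and the sender can name a translate containing its tuple. ∎

**Theorem 2.** For any $s$-sender problem with fully-participated interactions, and with $w_S=\beta(\mathcal D_S)$,

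(i) $\mathcal R(\mathcal D,\mathcal P)=\mathcal R(\mathcal H,w)$;

(ii) $\beta^\epsilon(\mathcal D,\mathcal P)=f(\mathcal H,w)$.

Without full participation, (i) holds with $\subseteq$ and (ii) with $\ge$.

*Proof.* It suffices to prove (i). We convert codes in both directions.

Take a code for the reduced problem with error probability $\epsilon$ and message sets $\mathbb Z_{n_S}$, where $\log n_S=tw_S+o(t)$. Write the output of an optimal zero-error code for $\mathcal D_S$ as a pair $(a_S,b_S)$, where $a_S\in\mathbb Z_{n_S}$ and $b_S$ has $o(t)$ bits. Send each $b_S$ uncoded, and run the reduced code on $W_S=a_S+c_S$.

If the shifts $c_S$ are independent and uniform, so are the $W_S$. Hence some fixed shifts give error probability at most $\epsilon$. The receivers decode in two steps, as in Theorem 1. This proves $\supseteq$.

Now take a code for $(\mathcal D,\mathcal P)$ with error probability $\epsilon$. Let $\Omega_S$ be the set of values of $\mathbf x^S$, and put
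$$n_S=\left\lceil\frac{|\Omega_S|}{t\,\alpha_t(\mathcal D_S)}\right\rceil .$$
By Lemma 1, $\log n_S=tw_S+o(t)$. Choose maps $\phi_S:[n_S]\to\Omega_S$ whose values are all independent and uniform. In the reduced problem, the senders set $\mathbf x^S=\phi_S(W_S)$ and run the given encoders. The simulated messages are independent and uniform, and no sender's length changes.

Receiver $S$ knows $C$ and all the side-information that the receivers of $\mathcal D_S$ have outside $\mathcal P_S$. For each $z\in\Omega_S$, it runs their decoders, using $z$ to supply the side-information inside $\mathcal P_S$. Let $I_S$ be the set of $z$ for which every decoder returns its own entry of $z$. No two members of $I_S$ are confusable for $\mathcal D_S$, because a decoder gives equal outputs on equal inputs. Thus $|I_S|\le\alpha_t(\mathcal D_S)$.

The receiver outputs $u$ if it is the unique index with $\phi_S(u)\in I_S$. Whenever the original decoders are all correct, $\phi_S(W_S)\in I_S$ for every $S$.

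Condition on the reduced messages. The set $I_S$ is a function of the simulated messages, and for $u\ne W_S$ the value $\phi_S(u)$ is independent of them. So some wrong index passes the test with probability at most
$$(n_S-1)\,\alpha_t(\mathcal D_S)/|\Omega_S|\le1/t .$$
Some fixed choice of the maps therefore has error probability at most $\epsilon+|V|/t$. This proves $\subseteq$, without using full participation. ∎

### C. Explicit bounds on the formulas

Evaluating $f$ includes finding the rate of any single-sender problem with $2^{s-1}$ messages: take only sets $S$ that contain sender 1. Nevertheless, the *saving* $w(V)-f(\mathcal H,w)$ can be described within a factor polynomial in $s$. We use two lemmas.

**Lemma 2.** Suppose that $A\subseteq V$ contains no codable set. If a code for the reduced problem satisfies $H(W_S\mid C,W_{N(S)})\le\eta$ for all $S$, then
$$H(C)\ge\sum_{S\in A}\big(H(W_S)-\eta\big).$$

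*Proof.* We prove this lower bound for $g(A)=H(C\mid W_{V\setminus A})$, by induction on $|A|$. The empty case is trivial. Otherwise $A$ has a sink or is disconnected.

If $S\in A$ has no out-neighbour in $A$, then
$$g(A)-g(A\setminus\{S\})=I(W_S;C\mid W_{V\setminus A})\ge H(W_S)-\eta .$$

If $A$ is disconnected, split it into non-empty parts $A_1,A_2$ that share no sender. Given $W_{V\setminus A}$, the codeword consists of a function of $W_{A_1}$ and a function of $W_{A_2}$. By independence, $g(A)=g(A_1)+g(A_2)$. In either case, the induction hypothesis completes the proof. ∎

**Lemma 3 ([12], [13]).** There is a function $\lambda(n)=O(\log n\log\log n)$ with the following property. Let $w,y$ be non-negative functions on the vertices of a digraph with at most $n$ vertices, and suppose that every directed cycle has $y$-weight at least 1. Then some vertex set $T$ meets all directed cycles and satisfies $w(T)\le\lambda(n)\sum_vw_vy_v$.

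**Theorem 3.** For any $s$-sender interaction digraph $\mathcal H$, any $w>0$, and any $\mathbb F$,

(i) $w(V)-\tau\le f(\mathcal H,w)\le f^{\mathbb F}(\mathcal H,w)\le w(V)-\nu$;

(ii) $\tau\le2s\big(s+\lambda(2^s)\big)\nu=O(s^2\log s)\,\nu$;

(iii) $\tau=\nu$ if $V$ can be ordered so that every connected set is an interval. This includes $s\le2$, and all chains $V\subseteq\{\{1\},\{1,2\},\{2,3\},\dots,\{s-1,s\},\{s\}\}$.

*Proof.* (i) For the lower bound, apply Lemma 2 to the complement of a set attaining $\tau$. Fano's inequality gives $\eta=o(t)$.

For the upper bound we use the spanning-tree code of [2], [3], [10]. Let $\mu$ attain $\nu$. For each codable $U$, reserve $\lfloor t\mu_U\rfloor$ symbols of every $W_S$ with $S\in U$, keeping all reservations disjoint. Take a spanning tree of $U$ in the graph of Definition 4. For each tree edge $SS'$, a sender in $S\cap S'$ sends the difference of the two reserved parts.

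Each receiver in $U$ knows one of these parts, and so recovers them all. This saves $\lfloor t\mu_U\rfloor$ symbols. Sending the unreserved symbols uncoded gives the bound.

(ii) By linear programming duality, there is $y\ge0$ with $y(U)\ge1$ for every codable $U$ and $\sum_Sw_Sy_S=\nu$. For $A\subseteq V$, put
$$c(A)=\sum_{S\in A}w_Sy_S,\qquad\sigma(A)=\Big|\bigcup_{S\in A}S\Big|.$$
Let $\lambda=\lambda(2^s)$ and $\theta=1/(2s)$. We show by induction on $\sigma(A)$ that some set of $w$-weight at most $2s(\sigma(A)+\lambda)c(A)$ meets all codable subsets of $A$. Taking $A=V$ then proves (ii). The claim is trivial for $A=\emptyset$.

Work in the sub-digraph induced by $A$. Let $Z$ be the set of vertices lying on directed cycles of $y$-weight less than $\theta$. Let $d(S)$ be the least $y$-weight of a directed path from $S$ to $Z$, not counting its last vertex. Thus $d=0$ on $Z$, and $d(S)=\infty$ if there is no such path. For $0<\delta<\theta$, partition $A$ into
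$$A_{\rm near}=\{S:d(S)<\delta\},\qquad T_1=\{S:d(S)-y_S<\delta\le d(S)<\infty\},$$
and the remainder $A_{\rm far}$. A vertex $S$ lies in $T_1$ for a set of values of $\delta$ of measure at most $y_S$. By averaging, we can fix $\delta$ so that $w(T_1)\le2s\,c(A)$.

Since $Z\subseteq A_{\rm near}$, every cycle in $A_{\rm far}$ has $y$-weight at least $\theta$. Lemma 3, applied with $y/\theta$, gives a set $T_2$ that meets all these cycles and has $w(T_2)\le2s\lambda\,c(A_{\rm far})$.

An edge $(S,S')$ implies $d(S)\le y_S+d(S')$. Hence there is no edge from $A_{\rm far}$ to $A_{\rm near}$. If a sink-free set avoids $T_1\cup T_2$, its part in $A_{\rm far}$ therefore has no sink and no cycle, and must be empty. So every codable subset of $A$ that avoids $T_1\cup T_2$ lies in $A_{\rm near}$.

We claim that $A_{\rm near}$ is not connected. Suppose it is. Each $S\in A_{\rm near}$ lies in a sink-free set $U_S\subseteq A_{\rm near}$ with $y(U_S)<2\theta$. To obtain $U_S$, take a shortest path from $S$ to $Z$ and a cycle of weight less than $\theta$ through its end.

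Starting from any vertex of $A_{\rm near}$, repeatedly add a vertex of $A_{\rm near}$ that contains both a sender already seen and a new sender. By connectedness, this produces a connected set $A'$ of at most $s$ vertices involving every sender that occurs in $A_{\rm near}$. Every set between $A'$ and $A_{\rm near}$ is then connected. In particular, $\bigcup_{S\in A'}U_S$ is codable. Its $y$-weight is less than $2s\theta=1$, a contradiction.

Thus $A_{\rm near}$ is empty or has at least two connected components. Different components share no sender, so each has $\sigma\le\sigma(A)-1$. Apply the induction hypothesis to each component, and add $T_1\cup T_2$. The total weight is at most
$$2s\,c(A)+2s\lambda\,c(A_{\rm far})+2s(\sigma(A)-1+\lambda)\,c(A_{\rm near})\le2s(\sigma(A)+\lambda)\,c(A).$$

(iii) The incidence matrix of a family of intervals is totally unimodular. Hence the dual program in (ii) has an optimal solution with entries in $\{0,1\}$. ∎

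**Corollary 1.** With full participation and $w_S=\beta(\mathcal D_S)$, the zero-error rate satisfies
$$w(V)-\tau\le\beta(\mathcal D,\mathcal P)\le w(V)-\nu .$$

*Proof.* The lower bound follows from $\beta\ge\beta^\epsilon$ and Theorems 2 and 3. For the upper bound, apply the spanning-tree code over $\mathbb F_2$ to the outputs of optimal zero-error codes for the sub-problems. ∎

**Example 2.** For $s=2$, the only possible codable sets are $\{1,12\}$, $\{2,12\}$, and $\{1,12,2\}$.

- If both pairs are codable, then $\tau=\min\{w_{12},w_1+w_2\}$.
- If exactly one pair is codable, then $\tau$ is the smaller of its two weights.
- If only the triple is codable, then $\tau$ is the least of the three weights.
- Otherwise, $\tau=0$.

Subtracting $\tau$ from $w(V)$ gives all the asymptotic expressions in [6], [7].

**Corollary 2.** Let $b$ be any of $\beta_t^{\mathbb F}$, $\beta^{\mathbb F}$, or $\beta$.

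(i) If $\mathcal H$ has no codable set, then $b(\mathcal D,\mathcal P)=\sum_Sb(\mathcal D_S)$, with any type of interactions.

(ii) If $\mathcal H$ has a codable set and the interactions are fully-participated, then $b(\mathcal D,\mathcal P)\le\sum_Sb(\mathcal D_S)-1$.

Both statements also hold with $\beta^\epsilon$ on the left and $\beta$ on the right.

*Proof.* In (i), coding the sub-problems separately attains the sum. The lower bound follows from Theorems 1 and 2 and from Lemma 2 with $A=V$, where $\eta=0$ for linear codes. In (ii), the output of each optimal sub-problem code has at least $t$ symbols. The spanning-tree code on one codable set saves $t$ symbols. ∎

For instance, the sum formula holds in Example 1. That digraph is not covered by [6, Theorems 7 and 8], since it has cycles and contains the edge $(12,3)$.

## IV. Comparison of the Linear and Nonlinear Formulas

By Theorem 3, $f=f^{\mathbb F}$ when $s\le2$. We now show that this fails for three senders, and that the gap grows polynomially with $s$.

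### A. A rank inequality

Let $X_S$, for non-empty $S\subseteq[3]$, be seven subspaces of a finite-dimensional vector space. Write $h(\cdot)$ for the dimension of the sum of the listed subspaces. The *six lines* are the triples $\{j,k,jk\}$ and $\{i,jk,123\}$, where $\{i,j,k\}=[3]$. Define
$$Q=\Big\{(u_1,u_2,u_3):\ \sum_{i\in S}u_i\in X_S\text{ for all seven sets }S\Big\}.$$
The next lemma is a form of the calculation behind the inequalities in [9], [15].

**Lemma 4.** Over any field,
$$\dim Q\ge\sum_Sh(S)-\sum_{\text{six lines }\mathcal L}h(\mathcal L)+2h(1,2,3).$$

*Proof.* Let $e=h(1,2,3,123)$. The triples in $X_1\times X_2\times X_3$ whose sum lies in $X_{123}$ form a space of dimension $h(1)+h(2)+h(3)+h(123)-e$.

For such a triple, $u_j+u_k$ lies in
$$(X_j+X_k+X_{jk})\cap(X_i+X_{jk}+X_{123}).$$
This intersection contains $X_{jk}$ and has dimension at most $h(j,k,jk)+h(i,jk,123)-e$. So requiring $u_j+u_k\in X_{jk}$ lowers the dimension by at most $h(j,k,jk)+h(i,jk,123)-e-h(jk)$. Impose the three requirements and use $e\ge h(1,2,3)$. ∎

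### B. Three senders

Table II defines two interaction digraphs on the seven non-empty subsets of $[3]$. It lists the set $B(S)=V\setminus(N(S)\cup\{S\})$ of vertices that $S$ neither knows nor demands.

| $S$ | $B(S)$ in $\mathcal H_{\rm even}$ | Decode from | $B(S)$ in $\mathcal H_{\rm odd}$ | Decode from |
|---|---|---|---|---|
| 1 | 2, 3, 23 | $C_1$ | 2, 3, 23 | $C_1$ |
| 2 | 1, 3, 13 | $C_2$ | 1, 3, 13 | $C_2$ |
| 3 | 1, 2, 12 | $C_3$ | 1, 23, 123 | $C_2-C_3$ |
| 23 | 2, 13, 123 | $C_1-C_3$ | 2, 13, 123 | $C_1-C_3$ |
| 13 | 3, 12, 123 | $C_1-C_2$ | 3, 12, 123 | $C_1-C_2$ |
| 12 | 1, 23, 123 | $C_2-C_3$ | 13, 23 | $C_1+C_2-C_3$ |
| 123 | 12, 13, 23 | $C_1+C_2+C_3$ | 1, 2, 12 | $C_3$ |

*Table II. Two three-sender interaction digraphs. Sender $j$ transmits $C_j=\sum_{S\ni j}W_S$.*

**Theorem 4.**

(i) For every $\mathbb F$, there is a three-sender interaction digraph $\mathcal H$ with $f(\mathcal H,\mathbf 1)=3$ and $f^{\mathbb F}(\mathcal H,\mathbf 1)\ge19/6$.

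(ii) There is a three-sender problem with fully-participated interactions in which every $\beta(\mathcal D_S)$ is attained by a scalar binary linear code, but $\beta(\mathcal D,\mathcal P)=9$ and $\beta^{\mathbb F}(\mathcal D,\mathcal P)\ge55/6$ for every $\mathbb F$.

*Proof.* (i) Use characteristic 2 for $\mathcal H_{\rm even}$ and odd characteristic for $\mathcal H_{\rm odd}$. Then each combination in Table II contains $W_S$ with a non-zero coefficient and contains no message of $B(S)$. So rate 3 is achievable. The vertices $1,2,3$ share no sender, and hence contain no codable set. By Theorem 3(i), $f(\mathcal H,\mathbf 1)=3$ for both digraphs.

Now take a linear code of length $L$ for messages in $\mathbb F^t$, in the opposite characteristic. Write it as $C=\sum_SG_SW_S$, and let $X_S\subseteq\mathbb F^L$ be the column space of $G_S$. Decodability gives
$$h(S)=t,\qquad X_S\cap\sum_{S'\in B(S)}X_{S'}=0 .$$
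In both digraphs, each of the six lines equals some $B(S)$, and so has $h\le L-t$. Also, $X_1,X_2,X_3$ are independent, because $2,3\in B(1)$ and $3\in B(2)$. Lemma 4 gives
$$\dim Q\ge7t-6(L-t)+6t=19t-6L .$$
It remains to show that $Q=0$. Let $(u_1,u_2,u_3)\in Q$.

For $\mathcal H_{\rm even}$ in odd characteristic, $u_1+u_2+u_3$ is half the sum of the three vectors $u_j+u_k$. It therefore lies in $X_{123}\cap(X_{12}+X_{13}+X_{23})=0$. By independence, every $u_i$ is zero.

For $\mathcal H_{\rm odd}$ in characteristic 2, the vector $u_1+u_2=(u_1+u_3)+(u_2+u_3)$ lies in $X_{12}\cap(X_{13}+X_{23})=0$. So $u_1=u_2=0$, and then $u_3\in X_3\cap X_{123}=0$.

(ii) Use the interaction digraph $\mathcal H_{\rm odd}$. Let $\mathcal D_1$ be a copy of $\mathcal H_{\rm even}$, regarded as a single-sender side-information digraph. Let every other $\mathcal D_S$ have three vertices and no edges. Each sub-problem has three pairwise non-adjacent vertices and a scalar binary linear code of length 3. Hence $\beta(\mathcal D_S)=3$, and $\beta^{\mathbb F}(\mathcal D_S)=3$ in characteristic 2.

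Embed the $3t$-bit outputs of these codes in $\mathbb F_3^{\lceil3t/\log3\rceil}$ and apply the code of Table II. This gives $\beta(\mathcal D,\mathcal P)\le9$, and Corollary 1 gives equality.

In characteristic 2, Theorem 1 and part (i) give
$$\beta^{\mathbb F}(\mathcal D,\mathcal P)=3f^{\mathbb F}(\mathcal H_{\rm odd},\mathbf 1)\ge19/2 .$$
The bound $L\ge19t/6$ did not use the sender constraints. So in odd characteristic, $\beta^{\mathbb F}(\mathcal D_1)\ge19/6$. Theorems 1 and 3(i), applied to the vertices $1,2,3$, then give $\beta^{\mathbb F}(\mathcal D,\mathcal P)\ge19/6+3+3=55/6$. ∎

### C. Many senders

We need the following lemma, whose bound does not depend on $r$.

**Lemma 5.** Let $p=2$ if $\mathbb F$ has odd characteristic, and let $p=3$ otherwise. Let $Y_a$, $a\in\mathbb F_p^r$, be subspaces of an $\mathbb F$-vector space, each of dimension at most $t$. If $Y_{a+b}\subseteq Y_a+Y_b$ for all $a,b$, then $\dim\sum_aY_a\le5t$.

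*Proof.* For a subspace $E\subseteq\mathbb F_p^r$, let $Y(E)=\sum_{a\in E}Y_a$. By hypothesis, the same sum is obtained from any non-empty spanning set of $E$. In particular, we may assume $r\ge3$.

Let $h_j$ be the average of $\dim Y(E)$ over $j$-dimensional $E$, and put $g_j=h_j-h_{j-1}\ge0$. Then $h_1\le t$ and $g_2\le t$. We show that $g_j\le\frac34g_{j-1}$ for $3\le j\le r$. This gives $h_r\le h_1+4g_2\le5t$.

Choose a linearly independent tuple $(a_1,\dots,a_j)$ uniformly at random, and let $E$ be the span of $a_4,\dots,a_j$. For non-empty $S\subseteq[3]$, put
$$a_S=\sum_{i\in S}a_i,\qquad X_S=\big(Y_{a_S}+Y(E)\big)/Y(E).$$
Write $(x,y,z)=(g_{j-2},g_{j-1},g_j)$. A sum of some of the $X_S$ has expected dimension $x$, $x+y$, or $x+y+z$, according as the corresponding $a_S$ span dimension 1, 2, or 3. By Lemma 4,
$$\mathbb E\dim Q\ge7x-6(x+y)+2(x+y+z)=3x-4y+2z. \tag{1}$$

Suppose that $p=2$. As in Theorem 4, the sum map sends $Q$ into $X_{123}\cap(X_{12}+X_{13}+X_{23})$. The vectors $a_{12},a_{13},a_{23}$ span a two-dimensional space that does not contain $a_{123}$. So this intersection has expected dimension $x-z$. The kernel of the sum map on $X_1\times X_2\times X_3$ has expected dimension $2x-y-z$. Therefore $\mathbb E\dim Q\le3x-y-2z$, and (1) gives $4z\le3y$.

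Suppose that $p=3$. Since $\mathbb F$ has characteristic 2, the map
$$(u_1,u_2,u_3)\mapsto(u_1+u_2,\ u_1+u_3,\ u_2+u_3)$$
sends $Q$ into the kernel of the sum map on $X_{12}\times X_{13}\times X_{23}$. Here $a_{12},a_{13},a_{23}$ are independent, so that kernel has expected dimension $2x-y-z$. A triple mapped to zero has $u_1=u_2=u_3\in X_1\cap X_2$, and this intersection has expected dimension $x-y$. Therefore $\mathbb E\dim Q\le3x-2y-z$, and (1) gives $3z\le2y$. ∎

A unicast problem imposes only one decoding condition on each message. The next construction uses a path of senders to impose many conditions on the same message.

**Theorem 5.** For all $r,\ell\ge1$, there is a problem with
$$s=1+\ell\big(2^{r(\ell+1)}+3^{r(\ell+1)}\big)$$
senders in which every non-empty $\mathcal P_S$ is a single message, so that the interactions are fully-participated. With $m$ denoting its number of messages,

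(i) $\beta(\mathcal D,\mathcal P)\le m-r^\ell$;

(ii) $\beta^{\mathbb F}(\mathcal D,\mathcal P)\ge m-5^\ell$ for every $\mathbb F$.

*Proof.* For $p\in\{2,3\}$, let $\Gamma_p=(\mathbb F_p^r)^\ell$. A point is *basic* if all its $\ell$ entries are standard basis vectors. Form $\Gamma$ from the disjoint union of $\Gamma_2$ and $\Gamma_3$ by identifying corresponding basic points.

A *rule* consists of a position $k\in[\ell]$ and three points $(v;v',v'')$ of the same $\Gamma_p$ that agree outside position $k$ and satisfy $v_k=v'_k+v''_k$. Its *target* is $v$. There are $s-1$ rules. Let $d(v)\ge1$ be the number with target $v$.

For each $v\in\Gamma$, create a path of messages $\mathbf x_{v,0},\dots,\mathbf x_{v,d(v)}$. The senders and receivers are as follows.

- For $1\le i\le d(v)$, one *path sender* holds $\mathbf x_{v,i-1}$ and $\mathbf x_{v,i}$.
- One *central sender* holds $\mathbf x_{v,d(v)}$ for all $v$.
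- Receiver $(v,0)$ knows $\mathbf x_{v,d(v)}$.
- For $i\ge1$, receiver $(v,i)$ knows $\mathbf x_{v',0}$ and $\mathbf x_{v'',0}$, where $(v;v',v'')$ is the $i$th rule with target $v$.

Different messages are held by different sets of senders, as required.

(i) Each path sender sends the XOR of its two messages. This costs $(m-|\Gamma|)t$ bits, and any one message of a path then determines the others. In particular, every receiver $(v,0)$ can decode.

Put $z_v=\mathbf x_{v,d(v)}$. Let $\iota_2$ be the identity on $\mathbb F_2^t$, and let $\iota_3$ be an injection of $\mathbb F_2^t$ into $\mathbb F_3^{\lceil t/\log3\rceil}$. For $v\in\Gamma_p$, define
$$\Lambda^p_v=\sum_{i_1,\dots,i_\ell\in[r]}v_1(i_1)\cdots v_\ell(i_\ell)\;\iota_p\big(z_{(e_{i_1},\dots,e_{i_\ell})}\big).$$
Then $\Lambda^p_v=\iota_p(z_v)$ at basic points, and $\Lambda^p_v=\Lambda^p_{v'}+\Lambda^p_{v''}$ for each rule in $\Gamma_p$.

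For each non-basic $v\in\Gamma_p$, the central sender sends $\iota_p(z_v)-\Lambda^p_v$, using at most $t+2$ bits. Receiver $(v,i)$ obtains $z_{v'}$ and $z_{v''}$ from its side-information. It then computes $\Lambda^p_{v'}$, $\Lambda^p_{v''}$, $\Lambda^p_v$, $z_v$, and finally $\mathbf x_{v,i}$. The total length is $(m-r^\ell)t+O(1)$ as $t\to\infty$.

(ii) Take a linear code for messages in $\mathbb F^t$, and let $K$ be its kernel. The code has length at least $mt-\dim K$. If a vector of $K$ vanishes on the side-information of a receiver, then it vanishes on that receiver's demand.

We first show that if $\mathbf x\in K$ and $\mathbf x_{v,i}=0$ for some $i\ge1$, then $\mathbf x_{v,0}=0$. Let $\mathbf x'$ agree with $\mathbf x$ at $(v,0),\dots,(v,i-1)$ and be zero elsewhere. Each sender sees in $\mathbf x'$ either what it sees in $\mathbf x$ or only zeros. So $\mathbf x'\in K$. Since $\mathbf x'_{v,d(v)}=0$, the decoding condition at $(v,0)$ gives $\mathbf x_{v,0}=0$.

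Let $Y_v$ be the subspace of the dual space $K^*$ spanned by the $t$ coordinates of $\mathbf x_{v,0}$. For each rule, the preceding paragraph shows that $\mathbf x_{v',0}=\mathbf x_{v'',0}=0$ forces $\mathbf x_{v,0}=0$ on $K$. Equivalently,
$$Y_v\subseteq Y_{v'}+Y_{v''}. \tag{2}$$
If all $\mathbf x_{v,0}$ vanish, the decoding conditions force $\mathbf x=0$. Hence the $Y_v$ span $K^*$. By repeated use of (2), those at basic points already span it. Thus $K^*=\sum_{v\in\Gamma_p}Y_v$ for both values of $p$.

Choose $p$ as in Lemma 5. We claim that any family of subspaces of dimension at most $t$, indexed by $(\mathbb F_p^r)^\ell$ and satisfying (2), spans dimension at most $5^\ell t$. For $\ell=1$, this is Lemma 5. For $\ell>1$, the spaces $Y'_a=\sum_{v:\,v_1=a}Y_v$ have dimension at most $5^{\ell-1}t$ by induction, and they satisfy $Y'_{a+b}\subseteq Y'_a+Y'_b$. Lemma 5 proves the claim. Hence $\dim K\le5^\ell t$. ∎

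**Remark 1.** With $\ell=1$, linear codes over every finite field save at most five transmissions, while a zero-error nonlinear code saves $r$. By Corollary 2, the linear saving in such a separation cannot be zero.

Define
$$\rho^{\mathbb F}(s)=\sup\frac{w(V)-f(\mathcal H,w)}{w(V)-f^{\mathbb F}(\mathcal H,w)},$$
where the supremum is over all $w>0$ and all interaction digraphs that have a codable set and at most $s$ senders.

**Corollary 3.** For every $\mathbb F$, we have $\rho^{\mathbb F}(s)=1$ if and only if $s\le2$. Moreover, with constants independent of $\mathbb F$,
$$\Omega(s^{1/15})\le\rho^{\mathbb F}(s)\le O(s^2\log s).$$

*Proof.* The first statement follows from Theorems 3 and 4. The ratio is at most $\tau/\nu$, so Theorem 3(ii) gives the upper bound.

For the lower bound, take $r=14$ in Theorem 5. That problem is its own reduced problem with $w=\mathbf 1$, and its ratio is at least $(14/5)^\ell$. Since $3^{14}<(14/5)^{15}$, it has $O\big((14/5)^{15\ell}\big)$ senders. Choose the largest $\ell$ that uses at most $s$ senders. ∎

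## V. Conclusion and Future Work

Under full participation, each sub-problem affects the linear and vanishing-error rates only through its own optimal rate, for any number of senders. The agreement between the linear and nonlinear formulas on all interaction digraphs is special to one or two senders. In general, their savings vanish on the same digraphs, and the worst-case ratio between the savings is polynomial in $s$.

Two questions remain open. The first is whether $\mathcal H$ and the numbers $\beta(\mathcal D_S)$ always determine the zero-error rate $\beta(\mathcal D,\mathcal P)$ under full participation. Corollary 1 gives this when $\tau=\nu$, but the conversion in Theorem 2 introduces a small error probability. The second is the exact order of growth of $\rho^{\mathbb F}(s)$.

## References

[1] Y. Birk and T. Kol, "Coding on demand by an informed source (ISCOD) for efficient broadcast of different supplemental data to caching clients," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, 2006.

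[2] L. Ong, C. K. Ho, and F. Lim, "The single-uniprior index-coding problem: The single-sender case and the multi-sender extension," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

[3] C. Thapa, L. Ong, and S. J. Johnson, "Graph-theoretic approaches to two-sender index coding," arXiv:1609.08878.

[4] Y. Liu, P. Sadeghi, F. Arbabjolfaei, and Y.-H. Kim, "Capacity theorems for distributed index coding," arXiv:1801.09063.

[5] C. Thapa, L. Ong, S. J. Johnson, and M. Li, "Structural characteristics of two-sender index coding," arXiv:1711.08150.

[6] C. Arunachala, V. Aggarwal, and B. S. Rajan, "Optimal linear broadcast rates of the two-sender unicast index coding problem with fully-participated interactions," arXiv:1808.09775.

[7] C. Arunachala, V. Aggarwal, and B. S. Rajan, "On the optimal broadcast rate of the two-sender unicast index coding problem with fully-participated interactions," arXiv:1809.08116.

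[8] F. Arbabjolfaei and Y.-H. Kim, "Generalized lexicographic products and the index coding capacity," arXiv:1608.03689.

[9] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Lexicographic products and the power of non-linear network coding," arXiv:1108.2489.

[10] J.-W. Kim and J.-S. No, "Linear index coding with multiple senders and extension to a cellular network," arXiv:1901.07136.

[11] M. A. R. Chaudhry, Z. Asad, A. Sprintson, and M. Langberg, "On the complementary index coding problem," in *Proc. IEEE ISIT*, 2011.

[12] P. D. Seymour, "Packing directed circuits fractionally," *Combinatorica*, vol. 15, pp. 281–288, 1995.

[13] G. Even, J. Naor, B. Schieber, and M. Sudan, "Approximating minimum feedback sets and multicuts in directed graphs," *Algorithmica*, vol. 20, pp. 151–174, 1998.

[14] R. Dougherty, C. Freiling, and K. Zeger, "Insufficiency of linear coding in network information flow," *IEEE Trans. Inf. Theory*, vol. 51, no. 8, 2005.

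[15] R. Dougherty, E. Freiling, and K. Zeger, "Characteristic-dependent linear rank inequalities with applications to network coding," *IEEE Trans. Inf. Theory*, vol. 61, no. 5, 2015.

[16] A. Sharififar, P. Sadeghi, and N. Aboutorab, "Broadcast rate requires nonlinear coding in a unicast index coding instance of size 36," arXiv:2102.01526.

[17] E. Lubetzky and U. Stav, "Non-linear index coding outperforming the linear optimum," arXiv:0806.1919.

[18] N. Alon, A. Hassidim, E. Lubetzky, U. Stav, and A. Weinstein, "Broadcasting with side information," arXiv:0806.3246.
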